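\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{ass}{Assumption}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wb}{\overline{w}}
\newcommand{\zb}{\overline{z}}
\newcommand{\gb}{\overline{g}}

\begin{document}

\title{Distributed Strongly Convex Optimization:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Tsianos and Rabbat (2012) says that, on a network of $n$ nodes, distributed online gradient descent minimizes a Lipschitz, strongly convex objective to accuracy $O(\log(\sqrt n T)/T)$ in $T$ steps. We give a short, self-contained proof for the unmodified algorithm. One inequality is applied twice in each round, at the minimizer and at the best iterate of the round. In the batch setting this yields the better rate $O((1+\log n)/T)$, which also holds in expectation with noisy subgradients. For online i.i.d.\ data, the original rate follows with high probability and almost surely.
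\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{eq:problem}
\underset{w\in\W}{\operatorname{minimize}}\ F(w)=\frac1{nT}\sum_{t=1}^T\sum_{i=1}^n f_i^t(w),
\end{equation}
in which node $i$ of a network sees the strongly convex, possibly nonsmooth cost $f_i^t$ at step $t$. Training a regularized classifier on data spread over $n$ machines is a typical instance. Tsianos and Rabbat~\cite{TR} introduced \emph{distributed online gradient descent} (DOGD) for this problem, with the rate $O(\log(\sqrt nT)/T)$ at every node. Our purpose is to prove that rate simply.

On one processor, lazy projection and dual averaging have error $O(1/\sqrt T)$ for Lipschitz convex costs~\cite{Zink,Nest}. Under strong convexity, Hazan and Kale~\cite{HK} reach $O(1/T)$ by working in rounds of doubling length, halving the step size, and restarting from the average iterate. The last iterate is harder to control. The known device is to compare it with an earlier iterate~\cite{Zhang,SZ}, and Jain, Nagaraj and Netrapalli~\cite{JNN} choose for this the best iterate of a block of steps. We borrow their choice.

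On a network, Duchi, Agarwal and Wainwright~\cite{DAW} analyze dual averaging by following the mean of the nodes' states and bounding the deviations from it. Both \cite{TR} and the present paper do the same. Rates of order $1/T$ for strongly convex costs were later obtained by weighted averaging~\cite{VSK}, by restarting from averages~\cite{YHHJ}, and, for the last iterate, by horizon-dependent step sizes~\cite{WYDW}. These results are for other algorithms, and their constants grow polynomially in $n$, so they do not imply the theorem of~\cite{TR}. We know of no later proof for DOGD itself.

The proof below treats every round as if the nodes started at arbitrary feasible points. This removes several parts of the argument in~\cite{TR}: the bound on the growth of the states across rounds, the network error inherited from earlier rounds, the horizon-dependent mixing time, and the unrolled product recursion. No regret theorem is imported. What remains is a scalar recursion with constant coefficients. The proof also repairs a step. DOGD restarts from its last iterate, to which \cite{TR} applies a regret bound that controls only an average of iterates.

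Sections~\ref{sec:setting} and~\ref{sec:alg} fix the setting and recall the algorithm. Section~\ref{sec:analysis} states the theorem and gives the main argument. Section~\ref{sec:stoch} applies it to random data and noisy subgradients, and Section~\ref{sec:future} concludes.

\section{Online Convex Optimization}\label{sec:setting}

\subsection{Assumptions}

The set $\W\subseteq\R^d$ is closed and convex and contains the starting point $0$. Norms are Euclidean, and $\Pi$ is the projection onto $\W$. It is nonexpansive.

\begin{ass}\label{ass:sc}
Every cost $h=f_i^t$ is $\sigma$-strongly convex: for $u,w\in\W$ and $\theta\in[0,1]$,
\[
h(\theta u+(1-\theta)w)\le\theta h(u)+(1-\theta)h(w)-\tfrac\sigma2\theta(1-\theta)\norm{u-w}^2 .
\]
\end{ass}

\begin{ass}\label{ass:lip}
At each point of $\W$, the subgradients supplied for each cost have norm at most $L$. The costs are therefore $L$-Lipschitz on $\W$.
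\end{ass}

\begin{ass}\label{ass:net}
The nodes communicate over a connected undirected graph, with a doubly stochastic weight matrix $P$ and a constant $\lambda_2<1$.
\end{ass}

As in~\cite{TR}, the number $\lambda_2$ enters only through the estimate
\begin{equation}\label{eq:mix}
\sum_{j=1}^n\Big|[P^t]_{ij}-\frac1n\Big|\le\tau_t:=\min\{2,\sqrt n\,\lambda_2^{t/2}\},\qquad t\ge0 .
\end{equation}
It is called the second eigenvalue of $P$ in~\cite{TR}. Since periodic matrices violate \eqref{eq:mix}, we take it to be the second largest eigenvalue of $P^\top P$ or, for symmetric $P$, the second largest modulus of an eigenvalue. With either reading, $P-\frac1n\mathbf 1\mathbf 1^\top$ has operator norm at most $\sqrt{\lambda_2}$, and \eqref{eq:mix} follows by Cauchy--Schwarz.

\subsection{Batch and Online Settings}

Two settings are considered in~\cite{TR}. In the \emph{batch} setting, $f_i^t=f_i$ for all $t$. In the \emph{online} setting, $f_i^t(w)=\ell(w,x_i(t))$ for a loss $\ell$, the data vectors $(x_1(t),\dots,x_n(t))$ are i.i.d.\ over $t$, and we write $f_i(w)=\E f_i^t(w)$. Subgradients may be selected by any measurable rule that does not use future data.

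In both settings $f_i$ is $\sigma$-strongly convex and $L$-Lipschitz. Let $w^\circ$ minimize $f=\frac1n\sum_i f_i$ over $\W$, and let $w^*$ minimize $F$. In the batch setting $f=F$ and $w^\circ=w^*$.

\section{Algorithm}\label{sec:alg}

Round $k$ of DOGD has $T_k=2^{k-1}T_1$ steps of size $a_k=2^{1-k}$, where $T_1=\lceil2/\sigma\rceil$. Thus
\begin{equation}\label{eq:schedule}
a_kT_k=T_1\ge2/\sigma .
\end{equation}
Initially $z_i^1(1)=w_i^1(1)=0$. For $t=1,\dots,T_k$, node $i$ takes a subgradient $g_i^k(t)$ of its next cost at $w_i^k(t)$ and computes
\begin{equation}\label{eq:update}
z_i^k(t+1)=\sum_{j=1}^np_{ij}z_j^k(t)-a_kg_i^k(t),\qquad w_i^k(t+1)=\Pi z_i^k(t+1).
\end{equation}
The output of the round and the start of the next round are
\[
\hat w_i^{k+1}=\frac1{T_k}\sum_{t=1}^{T_k}w_i^k(t),\qquad z_i^{k+1}(1)=w_i^{k+1}(1)=w_i^k(T_k).
\]
In $T\ge T_1$ steps the algorithm completes $k=\lfloor\log_2(T/T_1+1)\rfloor$ rounds, and then $a_k<4T_1/T$. (The count displayed in~\cite{TR} is the case $T_1=2$.)

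\section{Convergence Analysis}\label{sec:analysis}

Define
\[
H=\frac{3+\log n}{1-\sqrt{\lambda_2}},\qquad C=4T_1L^2\Big(\frac1\sigma+220H\Big).
\]

\begin{thm}\label{thm:main}
Under Assumptions~\ref{ass:sc}--\ref{ass:net}, run DOGD for $T\ge T_1$ steps, and let $k$ be the number of completed rounds.
\begin{enumerate}
\item[(a)] In the batch setting, $F(\hat w_i^{k+1})-F(w^*)\le C/T$ at every node $i$.
\item[(b)] In the online setting, for each $\delta\in(0,1)$, with probability at least $1-\delta$ every node satisfies
\[
F(\hat w_i^{k+1})-F(w^*)\le\frac{2C}T+\frac{L^2}{\sigma T}\Big(234\log\frac{4T}\delta+2d\log(3T)+8\Big).
\]
\end{enumerate}
In particular, for constant $\lambda_2$,
\[
F(\hat w_i^{k+1})-F(w^*)=O\Big(\frac{\log(\sqrt nT)}T\Big).
\]
In the online setting this holds almost surely as $T\to\infty$, with a constant depending on $L,\sigma,\lambda_2$ and $d$.
\end{thm}

\textit{Remark 1:} The dependence on the gap $1-\sqrt{\lambda_2}$ is that of~\cite{TR}, and part (a) has no $\log T$ factor.

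\textit{Remark 2:} The proof in~\cite{TR} drops the time index from $f_i^t$, so it is an argument for case (a). Part (b) needs additional work, and its two qualifications are unavoidable. The Appendix shows that the bound is false for arbitrary data streams, and that for i.i.d.\ data it cannot be uniform in $d$. For the expected loss $f$, our bound does not depend on $d$.

Three elementary lemmas lead to the inequality for one round, Lemma~\ref{lem:round}.

\subsection{Properties of Strongly Convex Functions}

Letting $\theta\to0$ in the definition of strong convexity gives the familiar inequality
\begin{equation}\label{eq:sc}
h(u)\ge h(w)+\ip g{u-w}+\tfrac\sigma2\norm{u-w}^2,\qquad g\in\partial h(w).
\end{equation}
When $w$ minimizes $h$ over $\W$, we may take $g=0$.

\begin{lemma}\label{lem:diam}
The diameter of $\W$ is at most $2L/\sigma\le T_1L$.
\end{lemma}
\begin{IEEEproof}
Adding \eqref{eq:sc} to its copy with $u$ and $w$ exchanged gives $\sigma\norm{u-w}^2\le2L\norm{u-w}$.
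\end{IEEEproof}

\subsection{The Lazy Projection Step}

For $u\in\W$ put $\Phi_u(z)=\norm{z-u}^2-\norm{z-\Pi z}^2$. This is the Euclidean form of the standard potential for dual averaging (cf.~\cite{Zink,Nest}).

\begin{lemma}\label{lem:lazy}
For all vectors $z$ and $y$,
\[
\Phi_u(z)\ge\norm{\Pi z-u}^2\qquad\text{and}\qquad
\Phi_u(z-y)\le\Phi_u(z)-2\ip y{\Pi z-u}+\norm y^2 .
\]
\end{lemma}
\begin{IEEEproof}
Let $w=\Pi z$ and $w'=\Pi(z-y)$. The first claim restates the projection inequality $\ip{z-w}{u-w}\le0$. Expanding the squares, and then using the first claim with $w'$ in place of $u$, we get
\begin{align*}
\Phi_u(z-y)&=\norm{z-u}^2-\norm{z-w'}^2-2\ip y{w'-u}\\
&\le\Phi_u(z)-2\ip y{w-u}+2\ip y{w-w'}-\norm{w-w'}^2 .
\end{align*}
The last two terms total at most $\norm y^2$.
\end{IEEEproof}

\subsection{Bounding the Network Error}

Fix a round $k$ and omit its superscript. Let $\zb(t)$ and $\gb(t)$ be the means of $z_i(t)$ and $g_i(t)$ over the nodes. Since $P$ is doubly stochastic, $\zb(t+1)=\zb(t)-a_k\gb(t)$. Set
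\[
\wb(t)=\Pi\zb(t),\qquad e(t)=\max_i\norm{w_i(t)-\wb(t)},\qquad v_k=\zb(1).
\]
The point $v_k$ is a mean of points of $\W$, so $v_k=\wb(1)$.

\begin{lemma}\label{lem:net}
Both $\frac1{T_k}\sum_{t=1}^{T_k}e(t)$ and $e(T_k)$ are at most $2a_kLH$.
\end{lemma}
\begin{IEEEproof}
For $m=\lceil\log\sqrt n/(1-\sqrt{\lambda_2})\rceil$ we have $\sqrt n\lambda_2^{m/2}\le1$. Hence $\sum_{t\ge0}\tau_t\le2m+1/(1-\sqrt{\lambda_2})\le H$. By \eqref{eq:update},
\[
z_i(t)-\zb(t)=\sum_j\Big([P^{t-1}]_{ij}-\frac1n\Big)z_j(1)-a_k\sum_{s=1}^{t-1}\sum_j\Big([P^{t-1-s}]_{ij}-\frac1n\Big)g_j(s).
\]
Lemma~\ref{lem:diam} gives $\norm{z_j(1)}\le T_1L=a_kT_kL$, so \eqref{eq:mix} yields $e(t)\le a_kL(T_k\tau_{t-1}+H)$. The mean of this bound over $1\le t\le T_k$ is at most $2a_kLH$. The bound is nonincreasing in $t$, so its last value is at most its mean.
\end{IEEEproof}

\subsection{Analysis of One Round}

Call a pair $(s,u)$ \emph{admissible} if it is $(1,w^\circ)$, or $(s,\wb(s))$ for some $1\le s\le T_k$. In either case $\Phi_u(\zb(s))=\norm{\wb(s)-u}^2$. Besides $\norm{g_i(t)}\le L$, we need only one property of the vectors $g_i(t)$: for some $B\ge0$, in every completed round and for every admissible pair,
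\begin{equation}\label{eq:B}
\sum_{t=s}^{T_k}\frac1n\sum_{i=1}^n\big[f_i(w_i(t))-f_i(u)-\ip{g_i(t)}{w_i(t)-u}\big]\le B .
\end{equation}
In the batch setting this holds with $B=0$, by the definition of a subgradient.

\begin{lemma}\label{lem:round}
Assume \eqref{eq:B}, and let $\epsilon_k=a_k(15T_1L^2H+2B)$. For every admissible pair,
\begin{equation}\label{eq:key}
\norm{v_{k+1}-u}^2+2a_k\sum_{t=s}^{T_k}\big[f(\wb(t))-f(u)\big]\le\norm{\wb(s)-u}^2+\epsilon_k .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Replacing each $w_i(t)$ by $\wb(t)$ changes the $t$th term of \eqref{eq:B} by at most $2Le(t)$. By Lemma~\ref{lem:net} and \eqref{eq:schedule},
\[
2a_k\sum_{t=s}^{T_k}\big[f(\wb(t))-f(u)-\ip{\gb(t)}{\wb(t)-u}\big]\le2a_kB+8a_kT_1L^2H .
\]
Telescoping Lemma~\ref{lem:lazy} along $\zb(s),\dots,\zb(T_k+1)$ gives
\[
\norm{\wb(T_k+1)-u}^2+2a_k\sum_{t=s}^{T_k}\ip{\gb(t)}{\wb(t)-u}\le\norm{\wb(s)-u}^2+a_kT_1L^2 .
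\]
The point $v_{k+1}=\frac1n\sum_iw_i(T_k)$ lies within $e(T_k)+a_kL\le3a_kLH$ of $\wb(T_k+1)$. Both points lie within $T_1L$ of $u$, so
\[
\norm{v_{k+1}-u}^2-\norm{\wb(T_k+1)-u}^2\le6a_kT_1L^2H .
\]
Add the three displays and use $H\ge1$.
\end{IEEEproof}

\subsection{Multiple Rounds and Proof of Theorem~\ref{thm:main}(a)}

Write $r_k=\norm{v_k-w^\circ}$ and $G_k=a_k\sum_{t=1}^{T_k}[f(\wb(t))-f(w^\circ)]$. For the pair $(1,w^\circ)$, inequality \eqref{eq:key} reads
\begin{equation}\label{eq:one}
r_{k+1}^2+2G_k\le r_k^2+\epsilon_k .
\end{equation}
Next let $s$ minimize $f(\wb(s))$ over $1\le s\le T_k$. For the pair $(s,\wb(s))$, the sum in \eqref{eq:key} is nonnegative, so $\norm{v_{k+1}-\wb(s)}^2\le\epsilon_k$. In words, the next round starts near the best point of this round. By \eqref{eq:sc} and \eqref{eq:schedule}, that point satisfies
$\norm{\wb(s)-w^\circ}^2\le T_1[f(\wb(s))-f(w^\circ)]\le G_k$. Therefore
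\begin{equation}\label{eq:two}
r_{k+1}^2\le\big(\sqrt{G_k}+\sqrt{\epsilon_k}\big)^2\le\tfrac43G_k+4\epsilon_k .
\end{equation}
Adding $\frac32$ times \eqref{eq:two} to \eqref{eq:one} eliminates $G_k$:
\[
r_{k+1}^2\le\tfrac25\,(r_k^2+7\epsilon_k).
\]
Since $a_1=1$ and both $a_k$ and $\epsilon_k$ halve in each round, induction gives $r_k^2\le a_kr_1^2+28\epsilon_k$. Then $2G_k\le a_kr_1^2+29\epsilon_k$ by \eqref{eq:one}, and $r_1^2\le2T_1L^2/\sigma$ by Lemma~\ref{lem:diam}. Convexity of $f$ and Lemma~\ref{lem:net} now give
\[
f(\hat w_i^{k+1})-f(w^\circ)\le\frac{G_k}{T_1}+2a_kL^2H\le a_k\Big(\frac{L^2}\sigma+220L^2H+\frac{29B}{T_1}\Big).
\]
In the last completed round $a_k<4T_1/T$, and so
\begin{equation}\label{eq:final}
f(\hat w_i^{k+1})-f(w^\circ)\le\frac{C+116B}T .
\end{equation}
Taking $B=0$ proves part (a).\hfill$\blacksquare$

\section{Extension to Stochastic Optimization}\label{sec:stoch}

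\subsection{Random Data and Proof of Theorem~\ref{thm:main}(b)}

Hoeffding's lemma~\cite{Hoef} states that $\E e^{\theta(X-\E X)}\le e^{\theta^2c^2/2}$ whenever $|X|\le c$. Let $\E_t$ denote expectation given the data before step $t$. Suppose that $|X_t|\le L\rho_t$, where $\rho_t$ is known before step $t$ and $X_t$ is known after it. Apply the lemma conditionally at each step with $\theta=\sigma/L^2$, and then Markov's inequality. For any fixed range of steps,
\begin{equation}\label{eq:hoef}
\sum_t\Big(X_t-\E_tX_t-\frac\sigma2\rho_t^2\Big)\le\frac{L^2}\sigma\log\frac1\eta
\quad\text{with probability at least }1-\eta .
\end{equation}
We use this twice. Letting strong convexity absorb the fluctuations in this way is a known technique; see~\cite{KT}.

\emph{The expected loss.} For an admissible pair of a given round and $t\ge s$, take
\[
X_t=\frac1n\sum_i\ip{g_i(t)}{u-w_i(t)},\qquad\rho_t^2=\frac1n\sum_i\norm{u-w_i(t)}^2 .
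\]
Both $u$ and $w_i(t)$ are known before step $t$. Applying \eqref{eq:sc} to the sampled costs and taking $\E_t$ gives
\[
\frac1n\sum_i[f_i(w_i(t))-f_i(u)]\le-\E_tX_t-\frac\sigma2\rho_t^2 .
\]
So the sum in \eqref{eq:B} is at most the sum in \eqref{eq:hoef}. There are at most $2T$ admissible pairs in all. Hence \eqref{eq:B}, and with it \eqref{eq:final}, holds with probability at least $1-\delta/2$ for $B=\frac{L^2}\sigma\log\frac{4T}\delta$.

\emph{The empirical loss.} Put $\Delta(w)=f(w)-f(w^\circ)$ and $\gamma=2L/(\sigma T)$. Let $N$ be a maximal $\gamma$-separated subset of $\W$. By Lemma~\ref{lem:diam} and comparison of volumes, $|N|\le(3T)^d$. For each $w\in N$ and each sign, apply \eqref{eq:hoef} over all $T$ steps with
\[
X_t=\pm\frac1n\sum_i[f_i^t(w)-f_i^t(w^\circ)],\qquad\rho_t=\norm{w-w^\circ}.
\]
Here $\E_tX_t=\pm\Delta(w)$ and $\frac\sigma2\rho_t^2\le\Delta(w)$. Thus, with probability at least $1-\delta/2$, every $w\in N$ satisfies
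\[
-\frac{B'}T\le F(w)-F(w^\circ)\le2\Delta(w)+\frac{B'}T,\qquad B'=B+\frac{L^2}\sigma d\log(3T).
\]
Use the upper bound at a point of $N$ within $\gamma$ of $\hat w_i^{k+1}$, and the lower bound at a point within $\gamma$ of $w^*$. Since $F$ and $\Delta$ are $L$-Lipschitz,
\[
F(\hat w_i^{k+1})-F(w^*)\le2\Delta(\hat w_i^{k+1})+\frac{2B'}T+4L\gamma .
\]
Substituting \eqref{eq:final} proves part (b). The almost sure statement follows from $\delta=T^{-2}$ and the Borel--Cantelli lemma.\hfill$\blacksquare$

\subsection{Noisy Subgradients}

The stochastic extension in~\cite{TR} needs no further calculation. In the batch setting, suppose only that $\E_tg_i(t)\in\partial f_i(w_i(t))$ and $\E\norm{g_i(t)}^2\le L^2$, where $\E_t$ conditions on the past noise. Regard the whole run as one deterministic run in the Hilbert space of random vectors with inner product $\E\ip\cdot\cdot$.

The $\W$-valued random vectors form a closed convex set of diameter at most $2L/\sigma$, and projection onto this set acts pointwise. The functions $w\mapsto\E f_i(w)$ are $\sigma$-strongly convex and $L$-Lipschitz on it, and the constant $w^*$ minimizes their mean. Conditioning on the past shows that \eqref{eq:B} holds in this space with $B=0$. The derivation of \eqref{eq:final} does not use finite dimension, so
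\[
\E F(\hat w_i^{k+1})-F(w^*)\le C/T .
\]

\section{Future Work}\label{sec:future}

The rate of DOGD comes from two instances of \eqref{eq:key}. Together they contract the squared distance to the optimum by $2/5$ per round, up to an error that halves per round. We have not optimized the constants. Nor have we determined the best dependence on $d$ and $\log T$ in Theorem~\ref{thm:main}(b).

\section*{Appendix}

The following examples justify Remark~2 and are not used in the proof. Take $n=1$, $\sigma=1$, $m=2^k$ and $T=2m-2$. The last round then has $m$ steps of size $a=2/m$. Put
\[
\mu=\frac1m\sum_{t=1}^m\big(1-(1-a)^{t-1}\big)=\frac{1+(1-a)^m}2\ge\frac12 .
\]

\emph{Arbitrary streams.} Let $\W=[0,1]$ and $\ell(w,x)=\frac12(w-x)^2$. Let $x=0$ before the last round and $x=1$ during it. In that round $w(t)=1-(1-a)^{t-1}$, so the output is $\mu$, whereas $w^*=m/T$. The error $\frac12(\mu-m/T)^2$ tends to $e^{-4}/8>0$.

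\emph{Dependence on the dimension.} We adapt a construction of Koren, Livni, Mansour and Sherman~\cite{KLMS}. Draw the data uniformly from $\{1,\dots,T^2\}$. Index the coordinates by pairs $c=(S,t)$, where $S\subseteq\{1,\dots,T^2\}$ and $1\le t\le m$, and let $b_c$ be the standard basis vectors. On the unit ball $\W$ define
\[
\ell(w,x)=\tfrac12\norm w^2+\max\{0,\max_cw_c\}+\norm{w^{(x)}},
\]
where $w^{(x)}$ keeps only the coordinates $(S,t)$ with $x\in S$. The assumptions hold with $L=3$, and every cost attains its minimum value $0$ at $w=0$.

With probability at least $1/2$ the $T$ data points are distinct; consider this event. Return the subgradient $0$ until the last round begins, and let $S$ be the set of the $m-2$ points seen by then. At step $t$ of the last round return $w(t)+b_{(S,t)}$. This is a subgradient, because inductively $w(t)$ is nonpositive and supported on the coordinates $(S,t')$ with $t'<t$, and the current data point is outside $S$.

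The iterates obey $w(t+1)=(1-a)w(t)-ab_{(S,t)}$, so $\norm{w(t)}_1=1-(1-a)^{t-1}$ and the projection is never active. The output $\hat w$ has $\ell_1$ norm $\mu$ and at most $m$ nonzero coordinates. For $x\in S$ we have $\hat w^{(x)}=\hat w$. Hence
\[
F(\hat w)-F(w^*)\ge\frac{m-2}T\norm{\hat w}\ge\frac{m-2}{2T\sqrt m}=\Omega(T^{-1/2}).
\]

\end{document}
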